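# Optimal Arms Identification with Knapsacks: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Arms identification with Knapsacks (OAK) asks for the support of the best mixture of arms under resource constraints. The main theorem of Li et al. (2023) states that a parameter-free algorithm errs with probability $O(mdT\exp(-\alpha b^2B/(H\log m)))$, where $H$ is determined by the vertex gaps of a linear program. We show that no parameter-free algorithm satisfies this bound, so the theorem cannot be proved as stated. We then give short proofs of corrected versions in which the learner knows an upper bound on $H$. The stated exponent is attained on every instance, with prefactor $(md)^{O(\log m)}$. The entire stated bound is attained when there are $O(\log m)$ resources, and for any number of resources outside a narrow range of budgets.

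## 1. Introduction

In best arm identification (BAI), a learner spends a fixed number of samples to find the arm with the largest mean (Audibert et al., 2010). In bandits with knapsacks (BwK), pulls also consume resources, and the best policy may mix several arms (Badanidiyuru et al., 2013). Li et al. (2023) combined the two models in the OAK problem, whose goal is to name exactly the arms of the best mixture.

Their main result, Theorem 4.1, concerns $m$ arms, $d$ resources, horizon $T$ and budget $B=bT$. It asserts that the output $\mathcal O$ of their algorithm FullOAK satisfies

$$\mathbb P(\mathcal O\ne\mathcal X^*)\le O\left(mdT\exp\left(-\frac{\alpha b^2B}{H\log m}\right)\right)\tag{1}$$

for a constant $\alpha>0$, where $\mathcal X^*$ is the set of optimal arms. Their Theorem 3.2 is a weaker bound, with $b^4$ in place of $b^2$ and $\max(|\mathcal X^*|,\log m)$ in place of $\log m$. Tang et al. (2024) reported errors in the perturbation lemmas behind both results. This leaves the question of whether another argument, or another algorithm, could establish (1).

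### 1.1. Our contributions

First, we show that **the bound (1) is false** for every algorithm that knows only $m,d,T,B$, including FullOAK (Theorem 4.2). The reason is that $H$ ignores constraints that are almost active.

Then, we give the learner a number $\bar H\ge H$ and prove two bounds, with no further assumption on the instance. Theorem 3.2 recovers (1), with $\bar H$ for $H$, when $|\mathcal X^*|$ is known to be $O(\log m)$. Theorem 4.1 recovers the exponent of (1) however large $\mathcal X^*$ is. Both proofs rest on one convexity lemma and Hoeffding's inequality. Neither needs a perturbation bound for dual solutions or an analysis of accepted and rejected arms.

Last, we identify where the repair falls short (Section 5). With many optimal arms, there is a range of budgets, of multiplicative width $O(\log m)$, on which we obtain (1) only with $\log^2m$ in place of $\log m$.

## 2. Problem Setup and Technical Preliminaries

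Let $\Sigma=\{x\in\mathbb R^m:x\ge0,\ \sum_ix_i\le1\}$, and let $e_i$ be the $i$-th unit vector.

### 2.1. Problem setup

There are $m\ge2$ arms and $d$ resources, each with budget $B=bT$, where $0<b\le1$. A pull of arm $i$ returns a reward in $[0,1]$ and a consumption vector in $[0,1]^d$. They come from a fixed distribution with means $\mu_i$ and $C_{\cdot,i}$, independently of other pulls. Exploration ends after at most $T$ pulls, or when a budget is exceeded. In particular, $B$ pulls are always allowed.

Resource 1 is time, and arm 1 is a null arm that earns nothing and consumes only time. After rescaling to the common budget $B$, a pull uses $b$ units of time, as in Section 6 and Example 5.3 of Li et al. (2023). If it used one unit, the time constraint would imply all the others and OAK would reduce to BAI.

We use the inequality of Hoeffding (1963) in the following form. If $Y$ is a sum of independent variables whose ranges have lengths $c_k$, then $\mathbb P(|Y-\mathbb EY|>s)\le2\exp(-2s^2/\sum_kc_k^2)$.

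### 2.2. Linear relaxation

Let $\mathcal D=\{x\ge0:Cx\le b\mathbf 1\}$ and $\mathrm{OPT}=\max_{x\in\mathcal D}\mu^\top x$. Since $b\Sigma\subseteq\mathcal D\subseteq\Sigma$, we have $0\le\mathrm{OPT}\le1$, and $\mathcal D$ has more than $m$ vertices. We keep the standing assumption of Li et al. (2023).

**Assumption 2.1.** The maximizer $x^*$ is unique and non-degenerate, meaning that exactly $m$ of the inequalities defining $\mathcal D$ are tight at $x^*$.

The optimal arms are $\mathcal X^*=\{i:x_i^*>0\}$. Then $|\mathcal X^*|\le d$, and $\mathcal X^*\ne\emptyset$ because otherwise the null arm would give a second maximizer. List the vertices $x_{(1)}=x^*,x_{(2)},\dots$ by decreasing reward, and set

$$\Delta_k=\mathrm{OPT}-\mu^\top x_{(k)},\qquad H=\max_{2\le k\le m}\frac{k}{\Delta_k^2}.$$

Given $\bar H\ge H$, put $\theta=\bar H^{-1/2}$. Then

$$\theta\sqrt k\le\Delta_k\le1\quad(2\le k\le m),\qquad\text{and in particular }\bar H\ge m.\tag{2}$$

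### 2.3. Penalized objective

The polytope $\mathcal D$ is unknown, so we work on the known simplex $\Sigma$ with an exact penalty (Zangwill, 1967):

$$t(x)=\max\{1,\|Cx\|_\infty/b\},\qquad f(x)=\mu^\top x-3(t(x)-1),\qquad g=\mathrm{OPT}-f.$$

On $\mathcal D$, the function $g$ is the usual affine reward gap. Define $\hat f$ in the same way from empirical means, and let $\hat g=\max_\Sigma\hat f-\hat f$. Let $A$ be the matrix with $\mu^\top$ stacked on $C$, and let $\hat A$ be its estimate. Then

$$|\hat f(x)-f(x)|\le E(x):=\tfrac4b\|(\hat A-A)x\|_\infty .$$

Both of our algorithms compute the candidate answer

$$\hat{\mathcal O}=\{i:\ x_i>0\text{ for every }x\in\Sigma\text{ with }\hat g(x)\le\theta/2\}.$$

It consists of the arms whose deletion lowers $\max\hat f$ by more than $\theta/2$.

**Lemma 2.2.** *We have $g\ge0$ on $\Sigma$, and the following hold.*

*(a) Let $N$ be a seminorm and $0\le a\le2$. If $N\le a+g$ at every vertex of $\mathcal D$, then $N\le a+g$ on $\Sigma$.*

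*(b) If $E\le(\epsilon+g)/8$ on $\Sigma$, then $|\hat g-g|\le\epsilon/4+g/8$ on $\Sigma$.*

*(c) If $E\le(\theta+g)/8$ on $\Sigma$, then $\hat{\mathcal O}=\mathcal X^*$.*

The proof is in Appendix A.

## 3. WidthOAK Algorithm and Complexity Measure

This section treats instances with few optimal arms and shows how $H$ enters both analyses.

### 3.1. WidthOAK algorithm

The algorithm solves an optimistic linear program. It then samples each arm in proportion to that arm's share of the confidence width at the solution.

**Algorithm 1 (WidthOAK).** The inputs are $\bar H\ge H$ and $\bar K\ge|\mathcal X^*|$; the choice $\bar K=d$ is always valid. Set $\beta=\sqrt{B/(6400\bar H(\bar K+\ln m))}$, start real counters at $n_i=1$, and repeat:

1. Bring the total number of pulls of each arm $i$ up to $\lceil n_i\rceil$. Give up if this would exceed $B$ pulls in all.
2. Compute $\hat f$ from all pulls. Let $W(x)=\beta\sum_ix_i/\sqrt{n_i}$, and let $z$ maximize $\hat f+9W$ on $\Sigma$.
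3. If $10W(z)\le\theta$, output $\hat{\mathcal O}$. Otherwise add $\beta z_i/(\sqrt{n_i}\,W(z))$ to each $n_i$. These increments sum to one.

### 3.2. Complexity measure

Put $\ell=2+\ln m$. A *design* is a vector $p$ with all $p_i\ge1/m$ and $\sum_ip_i\le\ell$. Write $\|x\|_p=(\sum_ix_i^2/p_i)^{1/2}$, so that $\|x\|_p\le\sqrt m$ on $\Sigma$. The next lemma says that cheap sampling allocations exist.

**Lemma 3.1.** *(a) There are numbers $R_i\ge0$ such that*

$$\sum_i(\theta+R_i)x_i\le\theta+g(x)\ \text{ on }\Sigma,\qquad\sum_i(\theta+R_i)^{-2}\le\bar H(|\mathcal X^*|+\ln m).$$

*(b) The vector $p^*=\frac1m\mathbf 1+\sum_{k=1}^m\frac1kx_{(k)}$ is a design, and $\theta\|x\|_{p^*}\le\theta+g(x)$ on $\Sigma$.*

The proof is in Appendix A.

### 3.3. Theoretical result

**Theorem 3.2.** *If $\bar H\ge H$ and $\bar K\ge|\mathcal X^*|$, then Algorithm 1 errs with probability at most*

$$2mdT\exp\left(-\frac{b^2B}{51200\,\bar H(\bar K+\ln m)}\right).$$

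*Proof sketch.* When the algorithm stops, optimism gives the hypothesis of Lemma 2.2(c). Until then, half of each increment goes to arms that have not yet received their allocation from Lemma 3.1(a). Appendix B contains the full proof. □

## 4. StackOAK Algorithm and Lower Bound

This section removes the dependence on $|\mathcal X^*|$ and shows that the input $\bar H$ cannot simply be dropped.

### 4.1. StackOAK algorithm

The algorithm learns a design as good as $p^*$, up to a constant, by repeatedly halving a target accuracy. It keeps its designs on a stack and backtracks when fresh samples reject the top one. For a height $h\ge0$ and a continuous function $\phi\ge0$, define

$$\epsilon_h=\theta\max\{1,2^{-h}\sqrt m\},\qquad\rho_h(p,\phi)=\max_{x\in\Sigma}\frac{\theta\|x\|_p}{\epsilon_h+\phi(x)}.$$

Let $L=\lceil\log_4m\rceil$, so that $\epsilon_h=\theta$ for $h\ge L$.

**Algorithm 2 (StackOAK).** The input is $\bar H\ge H$. Set $n=B/(8L\ell)$ and place the design $\frac1m\mathbf 1$ at height $0$. Run $4L$ phases:

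1. Let $p$ be the top design and $h$ its height. Pull each arm $i$ exactly $\lceil np_i\rceil$ times. Compute $\hat g$ and $\hat{\mathcal O}$ from these pulls alone.
2. If $\rho_h(p,\hat g)\le6$, push $(p',\hat{\mathcal O})$, where $p'$ is a design minimizing $\rho_h(\cdot,\hat g)$. Otherwise pop the top entry.

Output a most frequent answer on the stack, or any set if there is none.

The bottom entry is never popped, because $\rho_0\le1$. We make no claim that step 2 runs in polynomial time.

### 4.2. Theoretical result

**Theorem 4.1.** *If $\bar H\ge H$, then Algorithm 2 errs with probability at most*

$$(64md)^{L}e^{-Z},\qquad\text{where}\quad Z=\frac{b^2B}{230400\,\bar H(2+\ln m)}.$$

*Proof sketch.* A phase whose estimates are accurate at $2m$ fixed vectors either pushes a good entry or pops a bad one. The final vote can therefore be wrong only if at least $L$ phases are inaccurate. Appendix C contains the full proof. □

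### 4.3. Lower bound

**Theorem 4.2.** *Let $m=3$, $d=2$, $b=1/2$ and $0<\eta\le1/4$. There are instances $I_-$ and $I_+$ satisfying Assumption 2.1, with $H(I_-)=8$, such that for every $T$, the error probabilities $\delta_-,\delta_+$ of any algorithm run with the same inputs on both satisfy*

$$\delta_-\ge e^{-8\eta T}(1-\delta_+).$$

*Consequently, for every $\alpha>0$, no algorithm that knows only $m,d,T,B$ satisfies (1) on all instances, even if the implied constant may depend on the instance.*

*Proof sketch.* The best arm consumes $1/2-\eta$ of a resource in $I_-$ and $1/2+\eta$ in $I_+$. It is played alone in $I_-$ and must be mixed with another arm in $I_+$. The two instances are hard to tell apart, yet $H(I_-)$ does not depend on $\eta$. Appendix D contains the full proof. □

## 5. Special Cases

We now list the cases in which (1) holds in full, with $\bar H$ in place of $H$.

**Example 5.1 (Few optimal arms).** If $\bar K=O(\log m)$, Theorem 3.2 gives (1) for every budget. This covers all problems with $d=O(\log m)$, including BAI. For $\bar K=|\mathcal X^*|$, it improves the exponent in Theorem 3.2 of Li et al. (2023) from $b^4$ to $b^2$, up to a constant, with prefactor $2mdT$.

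**Example 5.2 (Any number of optimal arms).** If $Z\ge2L\ln(64md)$, Theorem 4.1 bounds the error by $e^{-Z/2}$. If $Z\le2\ln(mdT)$, the bound $mdTe^{-Z/2}$ holds trivially. Thus Algorithm 2 satisfies (1) except possibly when

$$2\ln(mdT)<Z<2L\ln(64md).\tag{3}$$

For every budget, $\min\{1,y^L\}\le y$ shows that its error is at most $64md\,e^{-Z/L}$. This is (1) with $\log^2m$ in place of $\log m$.

## 6. Related Work

### 6.1. Pure exploration problems

Apart from Li et al. (2023), the closest work is Tang et al. (2024). They analyze a parameter-free algorithm for identifying the optimal support under unknown costs. Their bound uses different gaps, including a distance to infeasibility, and its prefactor grows as $m^{O(d)}$. They also observe that a degenerate optimum has an unstable support. Theorem 4.2 turns that instability into a counterexample to (1). Das et al. (2026) prove a related instability result for exact policy identification with fixed confidence.

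Giving the complexity to the learner follows UCB-E, and the weights $1/k$ follow Successive Rejects (Audibert et al., 2010). The design objective $\rho_h$, with accuracy plus estimated gap in the denominator, is adapted from Katz-Samuels et al. (2020), where the candidate set is known. Backtracking comes from noisy binary search (Feige et al., 1994), and Cheshire et al. (2020) used it for thresholding bandits.

### 6.2. Bandits with knapsacks

Optimistic linear programs for BwK were analyzed by Agrawal and Devanur (2014). Testing an arm by deleting it appears in Li, Sun and Ye (2021) and in Li et al. (2023). The measure $H$ and the edge argument in Lemma 3.1(a) come from Li et al. (2023); we reprove the part we use. Li and Cheung (2024) study the identification of a single best arm under resource budgets.

## 7. Conclusion

The bound (1) is unattainable without information about the instance. Once an upper bound on $H$ is known, its exponent has a short proof on every instance. We leave open whether the prefactor $mdT$ is also attainable in the range (3) when there are many optimal arms.

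## A. Analysis of the Penalty and Complexity Measure (Lemmas 2.2 and 3.1)

### A.1. Proof of Lemma 2.2

For $x\in\Sigma$, write $x=ty$ with $t=t(x)\ge1$ and $y\in\mathcal D$. Then

$$g(x)=t\,g(y)+(3-\mathrm{OPT})(t-1)\ge t\,g(y)+2(t-1)\ge g(y)\ge0.\tag{4}$$

(a) Since $N$ is convex and $g$ is affine on $\mathcal D$, we have $N(y)\le a+g(y)$. By (4),

$$N(x)=tN(y)\le a+a(t-1)+t\,g(y)\le a+g(x).$$

(b) We have $\hat f\le\mathrm{OPT}-g+E\le\mathrm{OPT}+\epsilon/8$ on $\Sigma$, and $\hat f(x^*)\ge\mathrm{OPT}-\epsilon/8$. Hence $|\hat g-g|\le\epsilon/8+E\le\epsilon/4+g/8$.

(c) By (b), $\hat g(x^*)\le\theta/4$, so $\hat{\mathcal O}\subseteq\mathcal X^*$. Conversely, suppose $\hat g(x)\le\theta/2$. Then (b), (4) and (2) give $g(y)\le g(x)\le6\theta/7<\Delta_2$. Any expression of $y$ as a convex combination of vertices must therefore give positive weight to $x^*$. Thus $x_i>0$ for all $i\in\mathcal X^*$. □

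### A.2. Proof of Lemma 3.1

(a) Let $w\ge0$ be an optimal dual solution, so that $R:=C^\top w-\mu\ge0$ and $b\mathbf 1^\top w=\mathrm{OPT}$. On $\mathcal D$,

$$g(y)=R^\top y+w^\top(b\mathbf 1-Cy)\ge R^\top y.\tag{5}$$

Lemma 2.2(a), with $N(x)=\sum_i(\theta+R_i)|x_i|$ and $a=\theta$, gives the first inequality.

Fix $i\notin\mathcal X^*$. By non-degeneracy, we can increase $x_i$ from $x^*$ while keeping the other $m-1$ tight inequalities tight. This traces an edge of $\mathcal D$, which ends at a vertex $v$ whose only positive coordinate outside $\mathcal X^*$ is $i$. Complementary slackness and (5) give $g(v)=R_iv_i\le R_i$.

These vertices are distinct, differ from $x^*$, and number at most $m-1$. So the $k$-th smallest $R_i$ with $i\notin\mathcal X^*$ is at least $\Delta_{k+1}\ge\theta\sqrt{k+1}$. Therefore

$$\sum_i(\theta+R_i)^{-2}\le\bar H\Big(|\mathcal X^*|+\sum_{k=2}^m\frac1k\Big)\le\bar H(|\mathcal X^*|+\ln m).$$

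(b) The entries of $p^*$ sum to at most $1+\sum_{k\le m}1/k\le\ell$. For $k\le m$, the inequality $p^*\ge x_{(k)}/k$ gives $\|x_{(k)}\|_{p^*}\le\sqrt k$. Every later vertex has norm at most $\sqrt m$ and gap at least $\Delta_m$. By (2), the claim holds at every vertex, and Lemma 2.2(a) extends it to $\Sigma$. □

## B. Analysis of Algorithm 1 (Theorem 3.2)

Since $\bar H\ge m$, the bound exceeds one if $B<4m$. Assume $B\ge4m$.

Draw the outcomes of each arm in advance. The time row is deterministic, so only $md$ entries of $A$ need estimating. Consider the event that, for each such entry and each $s\le B$, the mean of its first $s$ samples is within $b\beta/(4\sqrt s)$ of its true value. By Hoeffding's inequality, this event fails with probability at most $2mdT\exp(-b^2\beta^2/8)$, which is the stated bound.

On this event, $E\le W$ on $\Sigma$ in every iteration. The choice of $z$ then gives $f(x)+8W(x)\le f(z)+10W(z)$, that is,

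$$8W(x)+g(z)\le g(x)+10W(z)\qquad(x\in\Sigma).\tag{6}$$

If the algorithm stops, (6) gives $8E\le g+\theta$, and the output is correct by Lemma 2.2(c).

Otherwise $\theta<10W(z)$, and (6) at $x=x^*$ gives $\theta+g(z)\le20W(z)$. Put $n_i^*=(40\beta/(\theta+R_i))^2$. By Lemma 3.1(a), $\sum_in_i^*\le B/4$, and

$$\sum_{i:\,n_i\ge n_i^*}\frac{\beta z_i}{\sqrt{n_i}}\le\frac1{40}\sum_i(\theta+R_i)z_i\le\frac{\theta+g(z)}{40}\le\frac{W(z)}2.$$

So at least half of each unit increment goes to counters with $n_i<n_i^*$. Counter $i$ starts at one and grows by at most one per update, so it receives at most $n_i^*$ in such updates. Hence there are at most $B/2$ updates, and $\sum_i\lceil n_i\rceil\le B/2+2m\le B$ throughout. The algorithm therefore stops without giving up. □

## C. Analysis of Algorithm 2 (Theorem 4.1)

If $B<8Lm$, then $Z<L$ and the bound exceeds one. Otherwise the algorithm makes at most $4L(n\ell+m)\le B$ pulls and completes every phase.

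Call a phase with design $p$ *clean* if

$$60E(u)\le\theta\|u\|_p\qquad\text{for all }u\in\{x_{(1)},\dots,x_{(m)},e_1,\dots,e_m\}.$$

Given the past, each of the $d$ random coordinates of $\hat Au$ is a sum of independent variables whose squared ranges total at most $\|u\|_p^2/n$. Hoeffding's inequality shows that a phase is unclean with conditional probability at most

$$q=4md\exp\left(-2n(b\theta/240)^2\right)=4md\,e^{-Z/L}.$$

Call an entry at height $h$ *good* if its design satisfies $\rho_h(p,g)\le4$ and, when $h>L$, its answer is $\mathcal X^*$. Other entries are *bad*. The status of an entry never changes.

### C.1. Main lemma

**Lemma C.1.** *A clean phase either pushes a good entry or pops a bad one.*

*Proof.* Suppose that the top entry, at height $h$, is good or passes the test in step 2. It suffices to show that a good entry is then pushed.

Put $\epsilon=\epsilon_h\le1$ and $D=\max\{0,\max_\Sigma\hat f-\mathrm{OPT}\}\le1$. Since $\hat g\le g+D+E$, either supposition gives

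$$\theta\|x\|_p\le6\big(\epsilon+D+g(x)+E(x)\big)\qquad(x\in\Sigma).$$

Cleanliness now yields $9E(v)\le\epsilon+D+g(v)$ at the first $m$ vertices. The same holds at every later vertex, because there

$$60E(v)\le60\max_iE(e_i)\le\theta\sqrt m\le g(v).$$

By Lemma 2.2(a), $9E\le\epsilon+D+g$ on $\Sigma$. Hence $\hat f\le\mathrm{OPT}+(\epsilon+D)/9$, which forces $D\le\epsilon/8$. We conclude that

$$E\le(\epsilon+g)/8\quad\text{on }\Sigma.\tag{7}$$

Lemma 2.2(b) gives $\frac34(\epsilon+g)\le\epsilon+\hat g\le\frac54(\epsilon+g)$. A good top entry thus has $\rho_h(p,\hat g)\le16/3<6$, so the test passes in both cases. Since $\epsilon_{h+1}\ge\epsilon_h/2$, the pushed design satisfies

$$\rho_{h+1}(p',g)\le2\rho_h(p',g)\le\tfrac52\rho_h(p',\hat g)\le\tfrac52\rho_h(p^*,\hat g)\le\tfrac{10}3\rho_h(p^*,g)\le\tfrac{10}3<4,$$

where $\rho_h(p^*,g)\le1$ by Lemma 3.1(b). If $h+1>L$, then $\epsilon=\theta$, and the pushed answer is $\mathcal X^*$ by (7) and Lemma 2.2(c). □

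### C.2. Proof of Theorem 4.1

Let $\Phi$ be the number of good entries minus the number of bad entries, ignoring the bottom one. It starts at zero. A clean phase raises it by one, and any other phase lowers it by at most one.

If fewer than $L$ phases are unclean, then $\Phi>2L$ at the end. All but at most $L$ good entries carry the answer $\mathcal X^*$. Correct answers therefore outnumber incorrect ones by at least $\Phi-2L>0$. It follows that

$$\mathbb P(\mathcal O\ne\mathcal X^*)\le\binom{4L}{L}q^L\le(16q)^L=(64md)^Le^{-Z}.\qquad\square$$

## D. Analysis of the Lower Bound (Theorem 4.2)

Define $I_\pm$ by

$$\mu=\left(0,\ 1,\ \tfrac12\right),\qquad C=\begin{pmatrix}1/2&1/2&1/2\\0&1/2\pm\eta&0\end{pmatrix}.$$

Arm 2 consumes a Bernoulli amount of resource 2, and every other observation is deterministic.

In $I_-$, the second constraint is slack on all of $\Sigma$, so $\mathcal D=\Sigma$. The vertex rewards are $1,\frac12,0,0$. Thus $x^*=e_2$, $\mathcal X^*=\{2\}$ and $H=\max\{8,3\}=8$.

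In $I_+$, the second constraint reads $x_2\le s:=1/(1+2\eta)<1$. On $\mathcal D$,

$$x_2+\tfrac12x_3\le\tfrac12(1+x_2)\le\tfrac12(1+s),$$

with equality throughout only at $(0,s,1-s)$. Thus $\mathcal X^*=\{2,3\}$, and $H$ is finite. In each instance the optimum is unique and exactly three inequalities are tight there, so Assumption 2.1 holds.

Any outcome of a pull is at least $\frac{1-2\eta}{1+2\eta}\ge e^{-8\eta}$ times as likely under $I_-$ as under $I_+$. Condition on the algorithm's internal randomness. A complete history has at most $T$ pulls, so it is at least $e^{-8\eta T}$ times as likely under $I_-$. Summing over the histories with output $\{2,3\}$ gives

$$\delta_-\ge e^{-8\eta T}(1-\delta_+).$$

Now suppose that (1) holds for some $\alpha>0$. Fix $\eta\le1/4$ with $0<8\eta<\alpha/(64\log3)$, and let $T\to\infty$. On $I_+$, (1) gives $\delta_+\to0$, so eventually $\delta_-\ge\frac12e^{-8\eta T}$. On $I_-$ we have $b^2B/H=T/64$, so (1) gives

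$$\delta_-=O\big(Te^{-\alpha T/(64\log3)}\big)=o\big(e^{-8\eta T}\big),$$

a contradiction. The same argument, with a different constant, refutes Theorem 3.2 of Li et al. (2023). □
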